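# Single Comparison: A Short Proof of a Corrected Accuracy Bound for Incentivized Federated Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ying, Jin, Wang and Luo proposed SHIELD, a federated learning scheme in which an auction recruits $K$ of $m$ workers per round and the winners report noisy gradients. Their main theorem bounds the excess empirical risk by $\mathcal O(R)$, where $R=\frac{(\ln(Kn_{min}/\delta))^{1/2}}{\epsilon Kn_{min}}+\frac{\ln(Kn_{min}/\delta)}{\epsilon^2K^2n_{min}^2}$, under the informal hypothesis $K\approx m$. As printed, the statement is false, even for $K=m$.**

**We give a short, self-contained proof of the bound $\mathcal O(R+V)$, where $V$ measures the mismatch between the aggregation weights and the weights in the risk. We assume that the risk is smooth and that the local gradients lie in a ball of fixed radius, as they do for Lipschitz losses. The risk must also be strongly convex, with projected iterates if the domain is constrained, or satisfy the Polyak-Łojasiewicz condition on $\mathbb R^d$. One comparison inequality handles both cases, and the auction is never analyzed. A quadratic example shows that $V=\mathcal O(R)$ is necessary for the rate $\mathcal O(R)$ to hold over this class of problems.**

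## I. Introduction

In mobile crowdsensing, the workers who train a model have to be paid, and both their costs and their data are sensitive. SHIELD [1] responds with a randomized auction followed by Gaussian gradient perturbation. Its main result appears as Theorem 3 (strongly convex risk) and Theorem 4 (Polyak-Łojasiewicz, or PL, risk) of [1]. It asserts that when $K\approx m$, logarithmically many rounds give an expected excess empirical risk of $\mathcal O(R)$, where

$$R=r+r^2,\qquad r=\frac{(\ln(Kn_{min}/\delta))^{1/2}}{\epsilon Kn_{min}}. \tag{1}$$

Here $n_{min}$ is the smallest local sample size and $(\epsilon,\delta)$ are the privacy parameters of the training step.

A proof faces two obstacles. First, the auction samples without replacement and with unequal probabilities, and the platform then divides by a random total sample size. The aggregated gradient is therefore biased in general. Second, the statement needs repair. The relation $K\approx m$ is not quantified, and the risk weights the workers equally while the algorithm weights them by sample size.

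We deal with both by comparing each iterate with one point of our choice, for every outcome of the auction and the noise. Our contributions are as follows.

- *Short Proof:* For smooth risks whose local gradients lie in a ball of fixed radius, we prove the bound $\mathcal O(R+V)$ (Theorem 1). One argument covers strongly convex risks on a closed convex set, with projection, and PL risks on $\mathbb R^d$. It relies on no result of [1] and no external convergence theorem.
- *Participation Requirements:* We bound the weight mismatch $V$ explicitly (Lemma 1). For equal sample sizes, $K\approx m$ should be read as $(m-K)/(Km)=\mathcal O(R)$.
- *Full Strength:* The condition $V=\mathcal O(R)$ cannot be weakened (Theorem 2). Thus we obtain the rate of [1] in every regime of participation and sample sizes where it holds for all problems in the class. We do not prove the printed statement outside these regimes, because it fails there.

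This paper concerns accuracy only. We take the noise level of [1] as given and neither use nor verify its privacy and incentive claims.

## II. Related Works

**Gradient Descent with Errors:** Linear convergence under the PL condition is due to Polyak [2]. The closest source for our argument is Friedlander and Schmidt [3]. Their Lemma 2.1 is our inequality (12) for unconstrained strongly convex functions, and their Section 3 bounds the error of unweighted batches, much as in our Lemma 1. Comparing an iterate with a point on the segment towards a minimizer is a device of Nesterov [4]. Karimi *et al.* [5] introduced the proximal PL condition for constrained problems.

**Distributed Learning with Differential Privacy:** Wang *et al.* [6] analyzed noisy gradient descent under the PL condition. Kang *et al.* [7] treated weights proportional to sample size, and theirs is the shortest proof we know of a bound of this type. It assumes full participation and no constraint, and it quotes the implication from strong convexity to PL. Lowy *et al.* [8] handle constraints and uniform sampling through objective perturbation, and [9] allows biased gradients. The proofs of [1] are in a technical report that we could not consult, so our comparison is with these published arguments.

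**Client Selection:** It is known that mismatched weights change the objective being minimized [10], [11]. Wang and Ji [12] capture the effect of participation in a single term, and our $V$ follows that idea.

The ingredients of our proof are thus classical. The simplification lies in what it omits: the selection probabilities, separate estimates of sampling bias and variance, the reduction of strong convexity to PL, and a separate treatment of constraints. In the unconstrained case with full participation, it is essentially the argument of [3], [7].

## III. Preliminaries

### A. System Overview

Worker $i\in\{1,\dots,m\}$ holds $n_i$ samples, and $F_i(\theta)$ is the average of the loss $\ell$ over them. Put $n=\sum_i n_i$ and $\kappa=\max_i n_i/n_{min}$. For a probability vector $\pi$, the empirical risk is

$$F(\theta)=\sum_{i=1}^m\pi_iF_i(\theta),\qquad\theta\in\mathcal C, \tag{2}$$

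where $\mathcal C\subseteq\mathbb R^d$ is closed and convex. The choice $\pi_i=1/m$ is the *worker-averaged risk*, defined in [1, Eq. (3)]. The choice $\pi_i=n_i/n$ is the *pooled risk*. They coincide when the sample sizes are equal.

In round $t$, a set $\mathcal S_t$ of $K$ workers is drawn from a fixed law, independently of the past. SHIELD draws the winners one at a time without replacement, with probabilities determined by the truthful bids $\lambda n_i$. In particular, its law is uniform when the sizes are equal. Unless stated otherwise, we allow any law.

Let $a_i^t=n_i/\sum_{j\in\mathcal S_t}n_j$ for $i\in\mathcal S_t$, and $a_i^t=0$ otherwise. From a fixed $\theta^0\in\mathcal C$, the platform computes

$$g^t=\sum_i a_i^t\big(\nabla F_i(\theta^t)+z_i^t\big),\qquad \theta^{t+1}=\Pi_{\mathcal C}\big(\theta^t-g^t/L\big). \tag{3}$$

The $z_i^t\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other and of the selections, and $\Pi_{\mathcal C}$ is the Euclidean projection. For $\mathcal C=\mathbb R^d$ this is exactly the update of [1]. For smaller $\mathcal C$ we add the projection, since otherwise the noise takes the iterates outside the set on which the hypotheses hold.

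For $\epsilon>0$, $0<\delta<1$, a constant $c>0$ and $T$ rounds, the noise level of [1, Eq. (16)] is given by

$$d\sigma^2=cTu,\qquad u=\frac{dG^2\ln(1/\delta)}{\epsilon^2K^2n_{min}^2}. \tag{4}$$

### B. Federated Learning

The $F_i$ are differentiable, and $F$ attains its minimum $F^*$ over $\mathcal C$ at some $\theta^*$. Write $\Delta=F(\theta^0)-F^*$. Fix $G>0$ and $0<\varphi\le L$. We call the problem *admissible* if the following three conditions hold.

**(A1) Smoothness.** For all $\theta,y\in\mathcal C$,

$$F(y)\le Q_\theta(y):=F(\theta)+\langle\nabla F(\theta),y-\theta\rangle+\tfrac L2\|y-\theta\|^2. \tag{5}$$

**(A2) Bounded spread.** For each $\theta\in\mathcal C$, the vectors $\nabla F_1(\theta),\dots,\nabla F_m(\theta)$ lie in some ball of radius $G$.

**(A3) Curvature.** One of the following holds.

- *(a) Strong convexity:* $F(y)\ge F(\theta)+\langle\nabla F(\theta),y-\theta\rangle+\frac\varphi2\|y-\theta\|^2$ for all $\theta,y\in\mathcal C$.
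- *(b) PL condition:* $\mathcal C=\mathbb R^d$ and $\|\nabla F(\theta)\|^2\ge2\varphi(F(\theta)-F^*)$ for all $\theta$.

We use the standard forms of smoothness and PL; Definitions 5 and 7 of [1] omit a gradient sign and a square, respectively. As in [1], the notation $\mathcal O$ hides $c,d,G,L,\varphi$. It also hides $\Delta$.

**Remark 1.** The Lipschitz hypothesis of [1], that is, $\|\nabla\ell\|\le G$ on $\mathcal C$, implies (A2). With either form of (A3) it also gives $\Delta\le G^2/(2\varphi)$, so hiding $\Delta$ loses nothing. Condition (A2) further allows a common regularizer to be added to a Lipschitz loss. This matters on $\mathbb R^d$, where bounded gradients exclude strong convexity and the usual PL examples [8].

## IV. Proof Illustration

### A. Design Rationale

The proof rests on two observations.

- *One Comparison:* The new iterate minimizes over $\mathcal C$ the quadratic $Q_{\theta^t}$ plus a linear error term. It is therefore almost as good as any other point $y\in\mathcal C$. The two curvature conditions differ only in the choice of $y$.
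- *One Error:* The comparison charges only the squared norm of the gradient error. It does not matter whether that error has mean zero.

### B. Design Details

The selection rule enters through two numbers, which do not depend on the losses or on the round.

**Definition 1 (Weight Mismatch).** With the maximum taken over deterministic vectors $v_i\in\mathbb R^d$, let

$$V=\max_{\|v_1\|,\dots,\|v_m\|\le1}\mathbb E\Big\|\sum_i(a_i-\pi_i)v_i\Big\|^2,\qquad W=\mathbb E\sum_i a_i^2\le1. \tag{6}$$

**Example 1.** Two workers hold $N$ and $2N$ samples, and both are selected, so $a=(\frac13,\frac23)$. For the pooled risk, $V=0$. For the worker-averaged risk, the error is $(v_2-v_1)/6$, so $V=\frac19$ for every $N$.

## V. Theoretical Analysis

We first estimate $V$ (Lemma 1). We then prove the accuracy bound (Theorem 1), which does not depend on that estimate, and combine the two.

### A. Participation Requirements

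**Lemma 1.** *Let $\gamma=\sum_i|n_i/n-\pi_i|$. For every selection law,*

$$V\le\Big(\frac{2\kappa(m-K)}m+\gamma\Big)^2. \tag{7}$$

*If $m\ge2$, the sizes are equal, $\pi_i=1/m$ and the selection is uniform, then*

$$\tfrac34V_0\le V\le V_0,\qquad V_0=\frac{m-K}{K(m-1)}. \tag{8}$$

*Proof.* Since $a_i\ge n_i/n$ on $\mathcal S$, and both weight vectors sum to one,

$$\sum_i|a_i-n_i/n|=2\sum_{i\notin\mathcal S}n_i/n\le2\kappa(m-K)/m.$$

The triangle inequality gives (7).

For (8), the variables $\alpha_i=a_i-1/m$ are exchangeable, with $\sum_i\alpha_i=0$ and $\sum_i\alpha_i^2=s:=1/K-1/m$. Hence $\mathbb E\alpha_i^2=s/m$ and $\mathbb E\alpha_i\alpha_j=-s/(m(m-1))$ for $i\ne j$. It follows that

$$\mathbb E\Big\|\sum_i\alpha_iv_i\Big\|^2=V_0\Big(\frac1m\sum_i\|v_i\|^2-\Big\|\frac1m\sum_iv_i\Big\|^2\Big).$$

The bracket is at most $1$. It is at least $1-1/m^2\ge\frac34$ when $v_i=(-1)^iv$ for a unit vector $v$. ∎

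### B. Bounds on Accuracy

**Theorem 1 (Accuracy in Convex and Non-convex Scenarios).** *Let the problem be admissible and put $\rho=\varphi/L$. For every selection law, every $\sigma\ge0$ and every $T$, the iteration (3) satisfies*

$$\mathbb EF(\theta^T)-F^*\le(1-\rho)^T\Delta+B,\qquad B=\frac{G^2V+d\sigma^2W}{2\varphi}. \tag{9}$$

*With the noise level (4) and $T=\lceil\rho^{-1}\ln(1+1/u)\rceil$,*

$$\mathbb EF(\theta^T)-F^*\le\Delta u+\frac c{2\varphi}\Big(u+\frac{\sqrt u}\rho\Big)+\frac{G^2V}{2\varphi}=\mathcal O(R+V). \tag{10}$$

*Proof.* Write $\theta=\theta^t$, $x=\theta^{t+1}$, $Q=Q_\theta$ and $e=g^t-\nabla F(\theta)$.

*Comparison.* Let $y\in\mathcal C$. Since $x$ is a projection, $\langle g^t+L(x-\theta),y-x\rangle\ge0$, and the first vector here equals $\nabla Q(x)+e$. Expanding the quadratic $Q$ at $x$, completing the square and using (A1), we get

$$Q(y)\ge Q(x)-\langle e,y-x\rangle+\tfrac L2\|y-x\|^2\ge F(x)-\frac{\|e\|^2}{2L}. \tag{11}$$

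Take $y=\theta+\rho(\theta^*-\theta)$ in case (a), and $y=\theta-\nabla F(\theta)/L$ in case (b). Then $Q(y)-F(\theta)$ equals, respectively,

$$\rho\Big(\langle\nabla F(\theta),\theta^*-\theta\rangle+\tfrac\varphi2\|\theta^*-\theta\|^2\Big)\qquad\text{or}\qquad-\frac{\|\nabla F(\theta)\|^2}{2L}.$$

By (A3), this is at most $-\rho(F(\theta)-F^*)$. So for every outcome of the auction and the noise,

$$F(\theta^{t+1})-F^*\le(1-\rho)\big(F(\theta^t)-F^*\big)+\frac{\|e\|^2}{2L}. \tag{12}$$

*Error.* Let $h$ be the centre of the ball in (A2). Since $a^t$ and $\pi$ both sum to one,

$$e=\sum_i(a_i^t-\pi_i)\big(\nabla F_i(\theta)-h\big)+\sum_ia_i^tz_i^t.$$

Given $\theta$ and $\mathcal S_t$, the second sum is centred. Hence (6) gives $\mathbb E\|e\|^2\le G^2V+d\sigma^2W=2L\rho B$. By (12), the numbers $D_t=\mathbb EF(\theta^t)-F^*$ satisfy $D_{t+1}\le(1-\rho)D_t+\rho B$, and (9) follows by induction.

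*Substitution.* The chosen $T$ gives $(1-\rho)^T\le e^{-\rho T}\le u$. As $\ln(1+s)\le\sqrt s$ for $s\ge0$, it also gives $Tu\le u+\sqrt u/\rho$. Now (10) follows from $d\sigma^2W\le cTu$ and $u\le dG^2r^2$. ∎

**Remark 2.** For $u\le\frac12$ we have $T=\mathcal O(\ln(1/u))$, which is the number of rounds stated in [1]. Multiplying $T$ by a constant greater than one changes only the constant in (10).

Lemma 1 now turns $K\approx m$ into explicit conditions.

**Corollary 1 (Accuracy when $K\approx m$).** *In the setting of (10), the expected excess risk is $\mathcal O(R)$ in each of the following cases.*

1. *The sizes are equal, $\pi_i=1/m$, the workers are selected by SHIELD, and $(m-K)/(Km)=\mathcal O(R)$.*
2. *The sizes and the selection law are arbitrary, and $\kappa(m-K)/m+\gamma=\mathcal O(\sqrt R)$. For the pooled risk, $\gamma=0$.*

**Corollary 2 (Accuracy in Totally Distributed Scenario).** *Consider an admissible problem with the pooled risk, $K=m$ and the noise level (4). Put $u_n=dG^2\ln(1/\delta)/(\epsilon n)^2$ and $T=\lceil\rho^{-1}\ln(1+1/u_n)\rceil$. Then*

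$$\mathbb EF(\theta^T)-F^*\le u_n\Big(\Delta+\frac{c\kappa^2T}{2\varphi m}\Big). \tag{13}$$

*This is $\mathcal O\big(\ln(n/\delta)/(\epsilon^2n^2)\big)$ if $\kappa$ and $\epsilon$ are bounded, $\delta\le\frac12$ and $\ln(1/\delta)=\mathcal O(m)$.*

*Proof.* In (9) we have $V=0$, $(1-\rho)^T\le u_n$ and

$$d\sigma^2W=cTu_n\sum_i\frac{n_i^2}{m^2n_{min}^2}\le\frac{cTu_n\kappa^2}m.$$

Under the additional conditions, $T=\mathcal O(\ln(2n))$ and $\ln(1/\delta)/m=\mathcal O(1)$. ∎

**Remark 3.** The last rate is that of [1, Corollary 1], and we claim it only under the stated conditions. The condition on $\delta$ holds for every fixed $\delta\le\frac12$. The bid range $\lambda n_i\in[b_{min},b_{max}]$ assumed in [1] gives $\kappa\le b_{max}/b_{min}$.

### C. Discussion

Condition (A3) served only to produce a point $y\in\mathcal C$ with $Q_\theta(y)\le F(\theta)-\rho(F(\theta)-F^*)$. The existence of such a point is the proximal PL condition of [5]. Theorem 1 therefore also holds for constrained non-convex risks satisfying that condition.

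The bound (10) used only $W\le1$. It therefore also covers the variant in [1, Sec. V-D], if the platform adds a single $\mathcal N(0,\sigma^2I_d)$ vector to the aggregated gradient.

## VI. Evaluation

We test the bound analytically, on a worst-case data set.

### A. Worst-Case Data

**Theorem 2 (Necessity).** *Fix the dimension, the sample sizes, $\pi$, $K$ and the selection law. Let $\ell(\theta,v)=\frac12\|\theta-v\|^2$ and $L=\varphi=1$. There are data in the unit ball for which the following hold for all $T\ge1$ and $\sigma\ge0$.*

1. *On $\mathcal C=\mathbb R^d$, the problem satisfies (A1), (A2) with $G=1$, and both forms of (A3). Moreover, $\mathbb EF(\theta^T)-F^*=(V+d\sigma^2W)/2$, so (9) is an equality.*
2. *On the ball $\mathcal C$ of radius $3$ about the origin, the loss is $4$-Lipschitz, $1$-smooth and $1$-strongly convex. Moreover, $\mathbb EF(\theta^T)-F^*\ge V/4$.*

*Proof.* Choose $v_1,\dots,v_m$ attaining the maximum in (6), and give worker $i$ exactly $n_i$ copies of $v_i$. Put $\bar v=\sum_i\pi_iv_i$. Then $\nabla F_i(\theta)=\theta-v_i$ and $F(\theta)-F^*=\frac12\|\theta-\bar v\|^2$, which gives the stated regularity properties. By (3),

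$$\theta^T=\Pi_{\mathcal C}(p+\xi),\qquad p=\sum_ia_i^{T-1}v_i,\qquad\xi=-\sum_ia_i^{T-1}z_i^{T-1}.$$

We have $\mathbb E\|p-\bar v\|^2=V$ and $\mathbb E\|\xi\|^2=d\sigma^2W$, and $\xi$ is symmetric given the selected set. This proves part 1.

For part 2, condition on the selected set. With probability at least $\frac12$ we have $\langle\xi,p-\bar v\rangle\ge0$. On this event there are two cases. If $p+\xi\in\mathcal C$, then $\|\theta^T-\bar v\|\ge\|p-\bar v\|$. Otherwise $\|\theta^T\|=3$, and $\|\theta^T-\bar v\|\ge2\ge\|p-\bar v\|$. Thus $\mathbb E\|\theta^T-\bar v\|^2\ge V/2$. ∎

### B. Results

By Theorems 1 and 2, the rate $\mathcal O(R)$ holds for all admissible problems if and only if $V=\mathcal O(R)$. For equal sizes, (8) shows that the condition in case 1 of Corollary 1 is necessary as well as sufficient.

Two counterexamples to the printed statement follow. Both use fixed $\epsilon,\delta$ and the worker-averaged risk of [1]. By the two parts of Theorem 2, they apply whether or not the iterates are projected.

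- *Unequal Sizes:* In Example 1 we have $K=m$ and $V=\frac19$. The expected excess risk is at least $\frac1{36}$ for every $N$, while $R\to0$ as $N\to\infty$.
- *One Absent Worker:* Take $n_i=m^2$ for all $i$, and $K=m-1$. By (8), the expected excess risk is at least $\frac3{16(m-1)^2}$, while $R=\mathcal O(\sqrt{\ln m}/m^3)$. So even $K/m\to1$ with equal sizes is insufficient.

## VII. Conclusion

For smooth risks with bounded gradient spread, one comparison inequality and one second-moment estimate bound the excess risk of SHIELD by $\mathcal O(R+V)$. The same proof covers the strongly convex case, with projection, and the PL case on $\mathbb R^d$. The rate announced in [1] holds over this class exactly when $V=\mathcal O(R)$, which is the hypothesis that should replace $K\approx m$.

## References

[1] C. Ying, H. Jin, X. Wang, and Y. Luo, "Double insurance: Incentivized federated learning with differential privacy in mobile crowdsensing," in *SRDS*, 2020.

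[2] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, 1963.

[3] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, 2012.

[4] Y. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, 2013.

[5] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *ECML PKDD*, 2016.

[6] D. Wang, M. Ye, and J. Xu, "Differentially private empirical risk minimization revisited: Faster and more general," in *NeurIPS*, 2017.

[7] Y. Kang, Y. Liu, and W. Wang, "Weighted distributed differential privacy ERM: Convex and non-convex," *arXiv:1910.10308*, 2019.

[8] A. Lowy, A. Ghafelebashi, and M. Razaviyayn, "Private non-convex federated learning without a trusted server," in *AISTATS*, 2023.

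[9] A. Lowy and M. Razaviyayn, "Private stochastic optimization with large worst-case Lipschitz parameter," *arXiv:2209.07403*, 2022.

[10] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *NeurIPS*, 2020.

[11] A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, and E. Leonardi, "Federated learning under heterogeneous and correlated client availability," in *INFOCOM*, 2023.

[12] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *NeurIPS*, 2022.
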